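# Decentralized Task Offloading When Exploration Is Free: A Tight $(\log^* T)^2$ Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized task offloading, users learn from their own rewards which edge server to use, and an overloaded server abandons tasks at random. The best known regret is $O(\log T)$, which has been regarded as tight. However, all rewards derive from two unknown speeds per server, so the optimal assignment often measures every unknown by itself. We ask how much regret remains on such *self-certifying* instances, where the measurements belong to users who can interact only by overloading a server. The worst-case answer is $\Theta((\log^*T)^2)$, where $\log^*$ is the iterated logarithm. We design a scheme that attains this rate on every self-certifying instance without knowing any reward gap, and we prove a matching lower bound on lightly loaded systems. One priority bit per task lowers the tight rate to $\Theta(\log^*T)$. In a system with no spare capacity, the regret is bounded.

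## I. Introduction

Mobile edge computing lets devices offload delay-sensitive tasks to nearby servers of limited capacity. Wang, Ye and Lui [1] cast user-initiated offloading as a multi-user bandit problem. Their scheme DEBO has regret $O(\log T)$, and they argue that this is tight because a central controller would also pay $\log T$.

That argument treats the mean rewards of different user-server pairs as unrelated. In the delay model of [1], they all depend on the transmission rate and the processing speed of each server. Two users with different workloads on one server determine both numbers. When every server hosts such a pair, a central controller learns everything while exploiting, and its regret is bounded.

Decentralized users do not see each other's measurements. This leads to our question: *how much regret must users pay only to keep each other informed?* There are three difficulties.

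First, a user on a server with spare capacity cannot be interrupted. To hear that others have found a mistake, it must leave its best server. Second, overloading is an unreliable signal, because the server chooses the abandoned task at random. Third, a signal needs several users to fill a server, and they cannot see whether the intended receiver was hit. They need an acknowledgment before they can stop, and so do the users who send that acknowledgment.

The first difficulty forces about $\log^*T$ meetings. The other two force about $k$ levels of acknowledgment at the $k$-th meeting. Our contributions are as follows.

- We propose certificate based offloading (CEBO), whose regret is $O((\log^*T)^2)$ on all self-certifying instances and $O((\log^*T)^2\log T)$ on all instances (Theorem 1).
- We prove an $\Omega((\log^*T)^2)$ lower bound on lightly loaded systems (Theorem 2). Hence decentralization can turn bounded regret into unbounded regret.
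- We show that a one-bit task priority gives the tight rate $\Theta(\log^*T)$ (Theorem 3). If every user can alert all others through a cascade of overloads, the regret is $O(1)$ (Theorem 4).

These are growth rates in $T$ for a fixed instance. We do not optimize constants or computation time.

## II. System Model

There are users $\mathcal N=\{1,\dots,N\}$ and servers $\mathcal K=\{1,\dots,K\}$. Logarithms are to base 2, and $\log^*x$ is the number of times $\log$ must be applied to bring $x$ to at most 1.

### A. Tasks and Rewards

Server $j$ has transmission rate $s_j$ and processing speed $f_j$. The vector $\Theta=\{(s_j,f_j)\}$ is unknown and lies in a known compact set $\Omega\subset(0,\infty)^{2K}$. User $i$ has a private *profile* $(v_i,b_i,\gamma_i,g_i)$: a task value, a task size, a number of cycles per bit, and a continuous, strictly increasing delay cost. As in [1],
$$\mu_{ij}(\Theta)=v_i-g_i\Big(\frac{b_i}{s_j}+\frac{b_i\gamma_i}{f_j}\Big).\tag{1}$$
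We assume that profiles come from a known finite catalog. The rewards $r_{ij}(t)\in[\underline r,1]$, where $\underline r>0$, are independent, identically distributed over time, and have means $\mu_{ij}$.

### B. Server Capacity

In slot $t$, user $i$ offloads one task to a server $a_i(t)$. If server $j$ receives more than $M_j\ge1$ tasks, it serves a uniformly random subset of size $M_j$ and *drops* the other users. A served user observes its reward, and a dropped user observes 0. There is no other feedback.

Each user knows its index, its profile, $N$, the capacities and the slot number. We assume $\sum_jM_j\ge N$ and $M_1=\min_jM_j<N$. Without the last inequality, users could never affect each other.

### C. Problem Formulation

An assignment $\boldsymbol a$ is feasible if each set $\mathcal N_j=\{i:a_i=j\}$ has size at most $M_j$. An *instance* is a choice of profiles, $\Theta$ and reward laws for which a unique feasible $\boldsymbol a^*$ maximizes $\sum_i\mu_{ia_i}$. The regret $\mathcal R(T)$ is $T\sum_i\mu_{ia_i^*}$ minus the expected total reward.

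Let $\Delta_{\min}$ be the gap to the second best feasible assignment, and let $\Delta=\min\{\Delta_{\min},\underline r\}$. Call slot $t$ *wasted* if $\boldsymbol a(t)\ne\boldsymbol a^*$. A wasted slot costs between $\Delta$ and $N$. For an infeasible $\boldsymbol a(t)$, this holds because the served users can be completed to a feasible assignment.

**Definition 1.** An instance is *self-certifying* if $\boldsymbol a^*$ is the unique optimum for every $\Theta'\in\Omega$ with $\mu_{ia_i^*}(\Theta')=\mu_{ia_i^*}(\Theta)$ for all $i$.

By (1), this holds whenever $\boldsymbol a^*$ places two users with different $\gamma_i$ on every server. If all $\gamma_i$ are equal, as in the experiments of [1], one user per server suffices.

By compactness and continuity, a self-certifying instance has a radius $\epsilon^*>0$ such that, for all $\Theta'\in\Omega$,
$$\max_i|\mu_{ia_i^*}(\Theta')-\mu_{ia_i^*}(\Theta)|\le\epsilon^*\ \Longrightarrow\ \boldsymbol a^*\text{ is optimal for }\Theta'.\tag{2}$$
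Users know neither $\epsilon^*$ nor $\Delta_{\min}$.

**Definition 2.** A set $S\subseteq\mathcal N$ is *closed* for a feasible assignment if $|S\cup\mathcal N_j|\le M_j$ whenever $\mathcal N_j\not\subseteq S$.

Thus, while the users outside a closed set follow the assignment, the users inside it cannot cause any of them to be dropped.

## III. Certificate Based Offloading Scheme

### A. Stage and Epoch Division

Set
$$\lambda_1=8,\qquad\lambda_{k+1}=2^{\lambda_k/2},\qquad t_k=2^{\lambda_k}.$$
Then $\log t_{k+1}=\sqrt{t_k}$ and $\lambda_{k+1}\ge2\lambda_k$. Also $\lambda_{k+1}/4\ge2^{\lambda_k/4}$, so $k\le\log^*t_k$.

*Stage* $k$ is the interval $(t_k,t_{k+1}]$. Since every $\lambda_k$ is a power of two, the stage splits into *epochs* $(\tau,\tau^2]$ with $\tau=t_k,t_k^2,t_k^4,\dots$.

A stage opens with a handshake, after which each user is either *settled* or *active*. Settled users stay on one server for the rest of the stage. Active users explore again in every epoch.

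### B. Algorithm Design

*1) Plans and tests.* Every user holds a *plan*, which consists of a list of $N$ profiles, a feasible assignment $\boldsymbol a$, an integer precision $m\ge1$, and values $c_i\in\{0,\frac1m,\dots,1\}$. The plan is *valid* if, under the listed profiles, $\boldsymbol a$ is optimal for every $\Theta'\in\Omega$ with $\max_i|\mu_{ia_i}(\Theta')-c_i|\le4/m$.

At the start of stage $k$, user $i$ *passes* if all of the following hold:

- its plan is valid and lists its true profile;
- it was served by $a_i$ in every slot of $(t_k/2,t_k]$;
- its average reward $\bar r_i$ in these slots satisfies $|\bar r_i-c_i|\le4/m-4\cdot2^{-k}$.

The stage is *unanimous* if all users hold the same plan and all pass.

*2) Signaling.* The procedure $\mathrm{Send}(i,i',L)$ carries one bit from $i$ to $i'$. It uses two blocks of $L$ slots, numbered 0 and 1, and a fixed set of $M_1-1$ helpers other than $i$ and $i'$.

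The receiver and the helpers use server 1 throughout. The sender uses server 1 in the block named by its bit. All other tasks go to server 2. If the receiver is dropped in exactly one block, it decodes that block's number. Otherwise it records an erasure.

*3) Handshake.* Each user has a *level*, initially 0. Its *word* consists of two bits giving its level modulo 3, followed by a codeword. The codeword encodes its plan if it passed, and a veto otherwise. We fix a prefix-free code in which a plan of precision $m$ takes $O(m)$ bits.

A *round* runs through the positions $h=1,2,\dots$, up to the longest word of precision at most $k$. At position $h$, every user sends its $h$-th bit to every other user with $L=C_1h$. The constant $C_1$ satisfies $N^2\sum_{h\ge1}(1-1/N)^{C_1h}\le1/2$. A user takes part up to the length of its own word, and follows its plan for the rest of the round.

A user that passed *advances* from level $\ell$ to $\ell+1$ at the end of a round if, in that round, it decoded from every other user its own codeword and a level congruent to $\ell$ or $\ell+1$. A user that failed never advances.

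A user *quits* on reaching level $k+1$, or after $D_\ell$ rounds at level $\ell$ without advancing, where
$$D_0=\lambda_k,\qquad D_\ell=\lambda_{k+1-\ell}\quad(1\le\ell\le k).\tag{3}$$
It then follows its plan until the handshake ends. We reserve $3\lambda_k\ge\sum_\ell D_\ell$ rounds, that is, $O(k^2\lambda_k)$ slots.

The timeouts (3) are the central design choice. If the first user to quit does so at level $\ell$, the others wait only about $D_{\ell-1}$ more rounds. It can therefore afford to give up after $2\log D_{\ell-1}$ rounds.

*4) The scheme.* Let $C_2$ be a large integer constant. Choose $k_0$ so that, in all stages $k\ge k_0$, the exploitation phase of each epoch $(\tau,\tau^2]$ begins by slot $\tau^2/2$. Both numbers depend only on quantities known to the users.

**Algorithm 1: CEBO at user $i$**

1. Follow an arbitrary plan of precision 1 until slot $t_{k_0}$.
2. At the start of each stage $k\ge k_0$, take the test and run the handshake.
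3. If the final level is at least 1, become settled and follow the plan for the rest of the stage.
4. Otherwise become active, and run three phases in each epoch $(\tau,\tau^2]$ of the stage.
   - **Exploration.** Choose uniformly random servers for $C_2k^2\log\tau$ slots. Let $\tilde r_{ij}$ be the average nonzero reward from $j$ in this phase, rounded to the nearest multiple of $1/k$ (or 0 if there is none).
   - **Exchange.** Send the profile and all $\tilde r_{ij}$ to every other user, in a fixed-length format with $L=C_2\log\tau$. If all incoming bits are decoded, adopt the plan with the collected profiles, the lexicographically first optimum $\boldsymbol a$ of the table $\tilde r$, precision $k$, and values $c_{i'}=\tilde r_{i'a_{i'}}$. Otherwise return to the plan held at the start of the stage.
   - **Exploitation.** Follow the plan until the epoch ends.

### C. Performance Analysis of CEBO

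*1) Main regret result.*

**Theorem 1.** *CEBO has regret $O((\log^*T)^2\log T)$ on every instance. On every self-certifying instance,*
$$\mathcal R(T)=O\big((\log^*T)^2\big).$$

Appendix A derives the theorem from the next three lemmas, which are proved in Appendix B. If the users could conduct the handshake for free, the same proof would give $O(1)$ on self-certifying instances.

*2) Signaling error.*

**Lemma 1.** *Let $p=1-1/N$. If all users take part in $\mathrm{Send}(i,i',L)$, the receiver never decodes a wrong bit, and an erasure has probability at most $p^L$. If the sender, and possibly other users, stay on fixed servers instead, the receiver decodes a bit with probability at most $2p^L$.*

*3) Handshake cost.*

**Lemma 2.** *Condition on the history before stage $k$. If the stage is not unanimous, all users become active. If it is unanimous with precision $m$, then:*

- *some user becomes active with probability at most $2N(\lambda_k+1)/t_k$;*
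- *the expected number of handshake slots in which some user departs from the plan is $O(km^2)$.*

*4) Epoch error.* Let $G_k$ be the event that, for all $i,j$, the average of $r_{ij}(t)$ over $(t_k/2,t_k]$ is within $2^{-k}$ of $\mu_{ij}$. Call a plan *$k$-accurate* if it is valid, lists the true profiles, and satisfies $\max_i|\mu_{ia_i}-c_i|\le4/m-3\cdot2^{-k}$. Its assignment is then $\boldsymbol a^*$.

Call an epoch *faulty* if one of the following happens:

- an active user obtains $|\tilde r_{ij}-\mu_{ij}|>1/k$;
- all users are active and the exchange has an erasure;
- an active user decodes a bit from a settled sender in the exchange.

**Lemma 3.** *An epoch $(\tau,\tau^2]$ is faulty with probability $O(\tau^{-3})$. For all large $k$, on $G_k$, all users exploit one common plan with assignment $\boldsymbol a^*$ in every non-faulty epoch of stage $k$. If the instance is self-certifying, this plan is $k$-accurate.*

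## IV. Regret Lower Bounds

Call an algorithm *admissible* if on each instance its regret is $O(T^\alpha)$ for some $\alpha<1$. The lower bounds allow users to know all profiles and to share a random seed.

In this section, rewards take the two values $\underline r$ and 1, and all means lie strictly between them. Fix an instance $\Theta$, and let $\mathcal N_j$ and closedness refer to its optimum $\boldsymbol a^*$. Consider another instance $\Theta'$ with the same profiles. It *moves* user $u$ if its optimum assigns $u$ to a server other than $a_u^*$. Its *witnesses* are the users
$$W=\{i:\mu_{ia_i^*}(\Theta')\ne\mu_{ia_i^*}(\Theta)\}.$$

**Theorem 2.** *Let $\Theta'$ move a user $u\notin W$. On $\Theta$, every admissible algorithm satisfies the following.*

*(a) If $W=\emptyset$, then $\mathcal R(T)=\Omega(\log T)$.*

*(b) If some closed set contains $W$ but not $u$, then $\mathcal R(T)\ge(\Delta/4-o(1))\log^*T$.*

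*(c) If $M_j-|\mathcal N_j|\ge\max\{2(N-M_1),|W|\}$ for all $j$, then*
$$\mathcal R(T)\ge(\Delta/8-o(1))(\log^*T)^2.$$

The proof is in Appendix C. Part (a) is the classical bound [2], [3], and it explains the restriction to self-certifying instances. Section VI gives a self-certifying instance to which (c) applies, so the second bound of Theorem 1 is tight.

The proof of (c) removes the overloads of a run one at a time, from last to first, by redirecting their drops to a fixed set of users. Each removal costs one exponentiation. If the run had few overloads, we reach an event on which $u$ hears nothing and still explores too little.

## V. Extensions of CEBO

### A. One Priority Bit

The auction of [1] lets servers rank tasks by their bids. A single bit of this kind already changes the rate. Suppose that a task may carry a flag, and that an overloaded server drops unflagged tasks first, choosing at random within each class.

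**Theorem 3.** *With flags, a variant of CEBO has regret $O(\log^*T)$ on self-certifying instances and $O((\log^*T)^2\log T)$ on all instances. Theorem 2(b) remains true, so the first bound is tight.*

The proof is in Appendix D.

### B. Cascading Assignments

We return to purely random drops. Call a feasible assignment *cascading* if its only closed sets are $\emptyset$ and $\mathcal N$.

If $\sum_jM_j=N$, every feasible assignment is cascading. To see this, let $S$ be nonempty and proper. If $S$ lies on one server, let $j$ be another server. Otherwise let $j$ be any server with $\mathcal N_j\not\subseteq S$. In both cases $\mathcal N_j\not\subseteq S$ and $|S\cup\mathcal N_j|>|\mathcal N_j|=M_j$.

The alarm variant A-CEBO makes three changes.

1. A settled user that has a cascading assignment and passes its next test skips the handshake and stays settled. We call it a *sleeper*.
2. Each exploration phase is preceded by an *alarm* of $C_3\log\tau$ slots, in which active users choose uniformly random servers. A settled user that is dropped during the alarm becomes active at once.
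3. Each handshake bit is sent once for every server $j$ with $M_j<N$ and every set of $M_j-1$ helpers. Server $j$ takes the role of server 1, and another server takes that of server 2. The bit counts only if all copies decode to it. We increase $C_1$ and $k_0$ accordingly.

**Theorem 4.** *For a large constant $C_3$, A-CEBO satisfies both bounds of Theorem 1. On every self-certifying instance with cascading $\boldsymbol a^*$, its regret is $O(1)$.*

The proof is also in Appendix D.

## VI. A Worked Example

Take six users with $\gamma_i=1,2,4,5,7,8$, $v_i=b_i=1$ and $g_i(d)=d/100$, and let $\underline r=1/2$. Take three servers with
$$(1/s_j,1/f_j)=(1,3),\ (4,2),\ (10,1).$$
Let $\Omega$ allow $1/s_j\in[\frac12,11]$ and $1/f_j\in[\frac12,4]$. The optimum places the pairs $\gamma=\{1,2\},\{4,5\},\{7,8\}$ on servers 1, 2 and 3, so the instance is self-certifying.

Let $\Theta'$ replace $(4,2)$ by $(2,2.4)$. Its only witness is the user with $\gamma=4$. If all capacities are at least 3, then $\Theta'$ moves the user with $\gamma=2$, and $W$ is closed. If they equal 5, Theorem 2(c) applies. The optimal regret is as follows.

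| Capacity of each server | Random drops | With a priority bit |
|---|---|---|
| 2 | $O(1)$ | $O(1)$ |
| 3 or 4 | between $\log^*T$ and $(\log^*T)^2$ | $\Theta(\log^*T)$ |
| 5 | $\Theta((\log^*T)^2)$ | $\Theta(\log^*T)$ |
| 6 | $\Theta(\log T)$ | $\Theta(\log T)$ |

In the last row no overload is possible, and each user faces its own classical bandit [2]. The optimal assignment and its reward are the same in all rows. Only the unused capacity differs, and adding it makes learning harder.

## VII. Related Work

**Offloading and shareable arms.** The model comes from [1], whose $O(\log T)$ bound does not use (1) and therefore also covers unrelated means. Later work on shareable arms [4], [5] learns unknown capacities, with bounds that are at least logarithmic. We know of no earlier sub-logarithmic bound for the model of [1].

**Free exploration.** Bounded regret in centralized structured bandits is well understood [3], [6]. The closest multi-agent results are [7], where an arm that is optimal for one agent is explored at no cost to the group, and [8], where an agent learns by watching another. Neither charges regret for passing information on. That charge is the source of our iterated-logarithm terms.

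**Signaling through collisions.** Communication by forced collisions was developed in [9], and one-sided signals appear in [10]. Send adapts these ideas to random drops. Our two user states resemble the content and discontent states of [11]. For unstructured collision bandits with common means, decentralization has no cost to leading order [12].

**Coordinated attack.** Our levels are the information levels of Varghese and Lynch [13], recently revisited in [14]. Removing the last message is the standard impossibility argument [15], and the expected cost of acknowledgments is studied in [16]. Tower-growing schedules also occur in parallel load balancing [17]. What we add are the timeouts (3), a quantitative removal argument for a channel that must always drop someone, and the resulting regret rates.

## VIII. Conclusion

When the optimal assignment certifies itself, decentralized offloading needs only $O((\log^*T)^2)$ regret, and this is optimal in the worst case. A priority bit removes one factor of $\log^*T$, and a cascading optimum removes both. The condition of Theorem 2(c) requires $M_1\ge2N/3$. For instances that satisfy (b) but not (c), the exact rate under random drops remains open.

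## Appendix

### A. Proof of Theorem 1

It suffices to count wasted slots, and any fixed number of stages may be ignored. Hoeffding's inequality gives $\Pr(G_k^c)\le2NKe^{-t_k4^{-k}}$. Since $4^k\le\lambda_k^2$ and $t_{k+1}=2^{\sqrt{t_k}}$,
$$\sum_kt_{k+1}\Pr(G_k^c)<\infty.\tag{4}$$
Thus the stages in which $G_k$ fails waste $O(1)$ slots in expectation. So do the faulty epochs, because $\sum_\tau\tau^2\cdot\tau^{-3}<\infty$.

By Lemma 3, every other wasted slot lies in a handshake, an exploration or an exchange. An epoch $(\tau,\tau^2]$ of stage $k$ has $O(k^2\log\tau)$ such slots. Since $\log\tau$ doubles from epoch to epoch and $k\le\log^*T$, the first bound follows. The same count shows that stage $k$ has $O(k^2\sqrt{t_k})$ such slots.

Now let the instance be self-certifying. Let $H_k$ be the event that $G_{k-1}$ and $G_k$ hold and that the last epoch of stage $k-1$ is not faulty. That epoch has $\tau=\sqrt{t_k}$, so (4) and Lemma 3 give $\Pr(H_k^c)=O(1/t_k)$. The stages in which $H_k$ fails therefore contribute $\sum_kO(k^2/\sqrt{t_k})=O(1)$.

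On $H_k$, all users follow one $(k-1)$-accurate plan throughout $(t_k/2,t_k]$. Nobody is dropped there, and
$$|\bar r_i-c_i|\le\frac4m-6\cdot2^{-k}+2^{-k}\le\frac4m-4\cdot2^{-k}.$$
Hence stage $k$ is unanimous, with assignment $\boldsymbol a^*$. Let $A_k$ be the event that all users are settled after its handshake. By Lemma 2,
$$\Pr(A_k^c)=O(\lambda_k/t_k).\tag{5}$$
The stages in which $A_k$ fails contribute $\sum_kO(k^2\lambda_k/\sqrt{t_k})=O(1)$.

It remains to count the handshake slots wasted on $H_k$. By Lemma 2, their expected number is $O(k)\,\mathbb E[m_k^2\mathbf 1_{H_k}]$, where $m_k$ is the precision of the common plan. A plan of precision $n>1$ can be created only in stage $n$, and only if $A_n$ fails. Therefore
$$\mathbb E[m_k^2\mathbf 1_{H_k}]\le1+\sum_{n\ge k_0}n^2\Pr(A_n^c)=O(1).$$
Summing $O(k)$ over $k\le\log^*T$ proves the second bound. ∎

### B. Proofs of Lemmas 1–3

*1) Proof of Lemma 1.* When server 1 is overloaded, the receiver is served with probability at most $M_1/(M_1+1)\le p$.

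If all users take part, the load of server 1 is $M_1+1$ in the block named by the bit and $M_1$ in the other block. This gives the first claim.

In the second case, the load is the same in all $2L$ slots. If it is at most $M_1$, nothing is decoded. Otherwise, decoding requires a block in which the receiver is never dropped, which has probability at most $2p^L$. ∎

*2) Proof of Lemma 2.* Suppose the stage is not unanimous. If all users veto, nobody advances. Otherwise the codewords are not all equal.

Consider one of the first $D_0$ rounds, and assume that nobody has advanced before it. Then nobody has quit. Let $h$ be the first position at which the words do not all agree. The code is prefix-free, so every word has length at least $h$, and all users take part at this position. Every receiver has a sender whose $h$-th bit differs from its own. By Lemma 1, it does not decode its own codeword from that sender. By induction, all users quit at level 0.

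Now suppose the stage is unanimous. Until the first quit, the handshake coincides with an ideal process in which nobody ever quits. In the ideal process, decoded bits are correct. Levels therefore differ by at most one: when they lie in $\{\ell,\ell+1\}$, a user at level $\ell+1$ cannot advance while another is at level $\ell$.

Call a round of the ideal process *clean* if it has no erasure. Given the past, a round is clean with probability at least $1/2$, and a clean round raises the minimum level. The first quit thus comes within $2(k+1)$ rounds in expectation.

Moreover, every user advances within two clean rounds. For $0\le\ell\le k$, let $F_\ell$ be the event that some user of the ideal process spends $D_\ell$ rounds at level $\ell$ without advancing. Then
$$\Pr(F_\ell)\le N(D_\ell+1)2^{-D_\ell}.\tag{6}$$

Let $\ell$ be the level of a first user to quit. At that moment all levels are at least $\ell-1$. Later signals may be false, but levels never decrease. If $\ell=k+1$, everyone quits within $D_k=8$ more rounds. Otherwise $F_\ell$ holds, and everyone quits within
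$$\sum_{\ell'\ge\ell-1}D_{\ell'}\le3\cdot2^{D_\ell/2}$$
more rounds. Indeed, for $\ell\ge2$ the sum is at most $2D_{\ell-1}=2\cdot2^{D_\ell/2}$, and for $\ell\le1$ it is at most $3\lambda_k$. The expected number of rounds until the last quit is therefore at most
$$2(k+1)+8+3N\sum_{\ell=0}^k(D_\ell+1)2^{-D_\ell/2}=O(k).$$
In each round, users depart from the plan only during the first $O(m)$ positions, which take $O(m^2)$ slots.

Finally, a user can end at level 0 only if the first quit has $\ell\le1$. By (6), this has probability at most $2N(\lambda_k+1)/t_k$. ∎

*3) Proof of Lemma 3.* In each exploration slot, an active user is served by a given server with conditional probability at least $1/(NK)$. By Chernoff's bound, it collects at least $C_2k^2\log\tau/(2NK)$ samples there, except with probability $\tau^{-\Omega(C_2)}$.

These samples are i.i.d., because choices and drops do not depend on the current rewards. Apply Hoeffding's inequality with a union bound over the at most $\tau^2$ possible sample sizes. The average is within $1/(2k)$ of its mean, except with probability $2\tau^{2-\Omega(C_2)}$. Rounding adds at most $1/(2k)$.

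The exchange calls Send $O(k)$ times. By Lemma 1, the other two faults have probability $O(k)\,p^{C_2\log\tau}$. For large $C_2$, the total is $O(\tau^{-3})$.

Now consider a non-faulty epoch on $G_k$. If some user is settled, the stage is unanimous by Lemma 2. The tests and $G_k$ show that the common plan is $k$-accurate. Every active user sees an erasure from the settled user and returns to this plan.

If all users are active, they all build the same plan from the true profiles and a table with error at most $1/k$. Its assignment is $\boldsymbol a^*$ once $2N/k<\Delta_{\min}$. On a self-certifying instance, (2) makes it valid once $5/k\le\epsilon^*$. It is then $k$-accurate, since $1/k\le4/k-3\cdot2^{-k}$. ∎

### C. Proof of Theorem 2

Call $a_i^*$ the *home* of user $i$. Under $\Theta'$, every slot in which $u$ is at home costs at least some $\Delta'>0$. Let $\Lambda>1$ bound the likelihood ratio of a single reward between $\Theta$ and $\Theta'$.

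Fix a window $(t,T]$, and let $X$ be the number of its slots in which some user is away from home. Let $\xi$ consist of the seed, the histories of all users up to slot $t$, and all rewards $r_{ij}(\cdot)$ of the window.

For a set $Q$ of users, continue each member's algorithm from its real history at slot $t$, as if it were served in every slot of the window. Let $Y_Q$ be the number of slots of this continuation in which some member of $Q$ is away from home. It is a function of $\xi$. If $Q\cap W=\emptyset$, then
$$\Pr\nolimits_{\Theta'}(Y_Q\le y)\ge\Lambda^{-N(t+y)}\Pr\nolimits_\Theta(Y_Q\le y).\tag{7}$$
To see this, fix the seed and consider the real history followed by the continuation. Its probability is a product of drop probabilities, which do not depend on $\Theta$, and one factor for each observed reward. The home rewards of $Q$ have the same law in both instances. On $\{Y_Q\le y\}$, at most $N(t+y)$ factors therefore differ.

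*1) Part (a).* Take $t=0$ and $y=2\,\mathbb E_\Theta X$. Since $W=\emptyset$, the same count applies to the real run, and gives $\Pr_{\Theta'}(X\le y)\ge\frac12\Lambda^{-Ny}$. Admissibility yields $(T-y)\Lambda^{-Ny}=O(T^\alpha)$, so $y=\Omega(\log T)$.

For the other two parts, use the windows $(w_\nu,w_{\nu+1}]$, where $w_0=1$ and $w_{\nu+1}=2^{2^{w_\nu}}$. Window $\nu$ has $t=\log\log T$ and $\log^*t=2\nu$. A horizon $T'$ contains $\frac12\log^*T'-O(1)$ complete windows.

*2) Part (b).* Let $Q$ be the complement of the closed set, so that $u\in Q$. If $X=0$, nobody is dropped in the window, and hence $Y_Q=0$. If $Y_Q=0$, closedness and induction over slots show that, in the real run, all users of $Q$ stay at home and are served.

Suppose $\Pr_\Theta(X=0)\ge1/2$. By (7), the regret under $\Theta'$ is at least
$$\tfrac12\Delta'(T-t)\Lambda^{-Nt}=T/(\log T)^{O(1)}.$$
For large $\nu$ this contradicts admissibility. Hence $\mathbb E_\Theta X\ge1/2$ in every late window, and summing over windows proves (b).

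*3) Part (c).* Put $q=N-M_1\ge1$ and $x=\mathbb E_\Theta X$. Choose sets $V\subseteq S\subseteq\mathcal N\setminus\{u\}$ with $W\subseteq S$, $|V|=q$ and $|S|=\max\{q,|W|\}$. Let $Q=\mathcal N\setminus S$.

*Step 1: hybrid runs.* The hypothesis gives $M_1\ge2q$, so at most one server is overloaded in any slot. Let $U_1,U_2,\dots$ be independent uniform orderings of $\mathcal N$, independent of $\xi$. We realize the real run as follows: the $n$-th overload of the window drops the required number of present users that come first in $U_n$.

Fix an ordering $o$ that lists $V$ first. When server $j$ has load $M_j+e$, at most $q-e$ users are elsewhere, so at least $e$ members of $V$ are present. Hence $o$ drops only members of $V$.

*Hybrid $n$* is the run that uses the orderings $U_1,\dots,U_n,o,o,\dots$. Let $X_n$ be its value of $X$, and let $O_n\le X_n$ be its number of overloads in the window.

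*Step 2: comparing neighboring hybrids.* We claim that
$$O_{n-1}\le X_n\qquad(n\ge1).\tag{8}$$
The two hybrids agree until the $n$-th overload, so (8) is clear if there is none. Otherwise let $Z$ consist of $V$ and the users dropped at that overload in hybrid $n$. Then $|Z|\le2q$.

From that overload on, users outside $Z$ are dropped in neither hybrid. They therefore observe and do the same in both. Consider a slot in which hybrid $n$ plays $\boldsymbol a^*$. In hybrid $n-1$, all users outside $Z$ are then at home, so server $j$ has load at most $|\mathcal N_j|+2q\le M_j$. This proves (8).

*Step 3: comparing a hybrid with the real run.* If $O_n\le y$ for an integer $y$, and $U_{n+1}=\dots=U_{n+y}=o$, then the real run equals hybrid $n$. The second event is independent of hybrid $n$ and has probability $(N!)^{-y}$. Hence
$$\mathbb E_\Theta\big[X_n\mathbf 1\{O_n\le y\}\big]\le x\,(N!)^y.\tag{9}$$

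*Step 4: removing all overloads.* Set $\bar n=\lfloor2x\rfloor+1$, and define
$$y_{\bar n}=\bar n,\qquad y_{n-1}=2\bar n^2(N!)^{y_n}.$$
By Markov's inequality, $X\le\bar n$ with probability at least $1/2$. On this event the real run equals hybrid $\bar n$, so $X_{\bar n}\le y_{\bar n}$. By (8), (9) and Markov's inequality,
$$\Pr\nolimits_\Theta(X_n\le y_n,\ X_{n-1}>y_{n-1})\le\frac{x\,(N!)^{y_n}}{y_{n-1}}\le\frac1{4\bar n}.$$
Subtracting these $\bar n$ terms gives $\Pr_\Theta(X_0\le y_0)\ge1/4$. Hybrid 0 never drops a member of $Q$ in the window, so $Y_Q\le X_0$. By (7),
$$\Pr\nolimits_{\Theta'}(Y_Q\le y_0)\ge\tfrac14\Lambda^{-N(t+y_0)}.$$

*Step 5: the regret under $\Theta'$.* While all of $Q$ is at home, server $j$ has load at most $|\mathcal N_j|+|S|\le M_j$. Hence $O_0\le Y_Q$. Given any $\xi$ with $Y_Q\le y_0$, the real run therefore equals hybrid 0 with probability at least $(N!)^{-y_0}$. In that case $u$ is at home in all but $y_0$ slots of the window. The regret under $\Theta'$ is thus at least
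$$\tfrac14\Delta'(T-t-y_0)\,\Lambda^{-N(t+y_0)}(N!)^{-y_0}.$$
If $y_0\le t=\log\log T$, this is $T/(\log T)^{O(1)}$. Admissibility therefore forces $y_0>t$ in every late window.

*Step 6: counting.* Let $B=\log(2\bar n^2N!)\ge2$ and $z_n=2By_n\ge4$. Since $y_{n-1}\le2^{By_n}$, we have $z_{n-1}\le z_n2^{z_n/2}\le2^{z_n}$. Hence
$$2\nu=\log^*t\le\log^*z_0\le\bar n+\log^*(2B\bar n).$$
It follows that $\bar n\ge(2-o(1))\nu$, and so $x\ge(1-o(1))\nu$ in window $\nu$. Summing $\Delta x$ over the windows within a horizon $T'$ gives $(\Delta/8-o(1))(\log^*T')^2$. ∎

### D. Proofs of Theorems 3 and 4

*1) Proof of Theorem 3.* During Send, let every user except the receiver flag its tasks, and use no flags elsewhere. If all users take part, there are no erasures. Stop the handshake after one round. All users then advance if the stage is unanimous, and none does otherwise.

Lemma 2 now holds with cost $O(m^2)$ in place of $O(km^2)$. The last sum in Appendix A becomes $O(\log^*T)$, and the rest of that proof is unchanged.

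The proof of Theorem 2(b) uses only two facts about drops: they occur only under overload, and their probabilities do not depend on $\Theta$. Both remain true with flags. ∎

*2) Proof of Theorem 4.* A cascading assignment uses at least two servers, since otherwise singletons would be closed. Every server $j$ that it uses has $M_j<N$, since otherwise $\mathcal N\setminus\mathcal N_j$ would be closed.

*Step 1: agreement.* We prove by induction over stages that all settled users hold the same plan, and that nobody advances in a stage with a sleeper. In a stage without sleepers, Lemma 2 applies and gives the claim.

Otherwise the sleepers share a cascading assignment $\boldsymbol a$. Let $i'$ be a non-sleeper. If some sleeper is not on server $a_{i'}$, put $j=a_{i'}$. If all sleepers are on $a_{i'}$, let $j$ be another server used by $\boldsymbol a$. In both cases $M_j<N$, server $j$ hosts at most $M_j-1$ sleepers, and some sleeper $i$ is elsewhere.

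Consider the first bit from $i$ to $i'$, in a copy on server $j$ whose helpers include all sleepers on $j$. As long as nobody has quit, the load of $j$ in this copy is at most $M_j$. So $i'$ sees an erasure and cannot advance. By induction over rounds, all non-sleepers quit at level 0, which proves the claim.

*Step 2: alarms.* We also call an epoch faulty if its alarm ends with both an active user and a settled user whose assignment is cascading.

While both exist, the set $S$ of active users is not closed for that assignment. Some server $j$ then has $\mathcal N_j\not\subseteq S$ and $|S\cup\mathcal N_j|>M_j$. In each alarm slot, with probability at least $K^{-N}/N$, all of $S$ choose $j$ and a settled user is dropped. At most $N$ such events are needed to activate everyone. For large $C_3$, the new fault has probability $O(\tau^{-3})$.

*Step 3: Lemma 3 still holds.* We only need to show that the stage is unanimous if some user is settled during the exchange of a non-faulty epoch. Without sleepers, this follows from Lemma 2. With sleepers, every settled user is a sleeper by Step 1, and nobody is active by Step 2. So all users hold one plan and have passed.

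Consequently, the first bound of Theorem 1 holds for A-CEBO. On self-certifying instances, we again have $\Pr(H_k^c)=O(1/t_k)$, and $H_k$ implies unanimity with assignment $\boldsymbol a^*$. If $\boldsymbol a^*$ is not cascading, there are no sleepers on $H_k$, and the rest of Appendix A applies unchanged.

*Step 4: bounded regret.* Let $\boldsymbol a^*$ be cascading. On $H_k$, stage $k-1$ ends with all users settled or with all users active. In the first case all users sleep, so $A_k$ holds and stage $k$ wastes nothing. In the second case Lemma 2 applies. Thus (5) remains true.

The second case requires $A_{k-1}$ to fail, because users who are all settled on one plan never drop each other. Since $m_k\le k$, the handshake of stage $k$ wastes $O(k^3)\Pr(A_{k-1}^c)$ slots in expectation on $H_k$. By (5), this is summable over $k$. All other contributions in Appendix A are $O(1)$. ∎

## References

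[1] X. Wang, J. Ye and J. C. S. Lui, "Decentralized task offloading in edge computing: A multi-user multi-armed bandit approach," arXiv:2112.11818, 2021.

[2] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, 1985.

[3] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, 1997.

[4] X. Wang, H. Xie and J. C. S. Lui, "Multi-player multi-armed bandits with finite shareable resources arms: Learning algorithms & applications," *IJCAI*, 2022.

[5] "Meet me at the arm: The cooperative multi-armed bandits problem with shareable arms," arXiv:2506.10127, 2025.

[6] T. Lattimore and R. Munos, "Bounded regret for finite-armed structured bandits," *NeurIPS*, 2014.

[7] X. Wang, L. Yang, Y.-Z. J. Chen, X. Liu, M. Hajiesmaili, D. Towsley and J. C. S. Lui, "Exploration for free: How does reward heterogeneity improve regret in cooperative multi-agent bandits?" *UAI*, 2023.

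[8] C. Jung, S. Kannan and N. Lutz, "Quantifying the burden of exploration and the unfairness of free riding," *SODA*, 2020.

[9] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," *NeurIPS*, 2019.

[10] C. Shi, W. Xiong, C. Shen and J. Yang, "Decentralized multi-player multi-armed bandits with no collision information," *AISTATS*, 2020.

[11] I. Bistritz and A. Leshem, "Distributed multi-player bandits: A game of thrones approach," *NeurIPS*, 2018.

[12] P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra and A. Russo, "Optimal algorithms for multiplayer multi-armed bandits," *AISTATS*, 2020.

[13] G. Varghese and N. A. Lynch, "A tradeoff between safety and liveness for randomized coordinated attack," *Inf. Comput.*, 1996.

[14] S. Knight, D. Lehnherr and S. Rajsbaum, "An epistemic analysis of random coordinated attack," arXiv:2606.17860, 2026.

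[15] J. Y. Halpern and Y. Moses, "Knowledge and common knowledge in a distributed environment," *J. ACM*, 1990.

[16] F. C. Chu and J. Y. Halpern, "A decision-theoretic approach to reliable message delivery," arXiv:cs/9909015, 1999.

[17] C. Lenzen and R. Wattenhofer, "Tight bounds for parallel randomized load balancing," arXiv:1102.5425, 2011.
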